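\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{{\langle#1,#2\rangle}}
\newcommand{\norm}[1]{{\|#1\|}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fc}{{\mathbb F}}
\newcommand{\bc}{{\mathbb B}}
\newcommand{\I}{{\mathbb I}}

\title[Reconstruction from Magnitudes: A Short Proof]{Reconstruction from Magnitudes of Frame Coefficients: A Short Proof of Balan's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note deals with Balan's invertibility theorem for magnitudes of frame
coefficients, which says that the complement property of a finite real or
complex frame is equivalent to a uniform biquadratic inequality. We give a
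proof of a few lines that uses only dual bases and the triangle inequality.
It needs no compactness argument, produces an explicit constant, and shows
that a single term of the sum already satisfies the inequality.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the recovery of a vector $x$ in a real or complex
Hilbert space $H$ of finite dimension, up to a unimodular factor, from the
numbers $|\ip{x}{f_1}|,\dots,|\ip{x}{f_m}|$, where the vectors $f_k$ are known.

Balan, Casazza and Edidin \cite{BCE06} showed that in the real case every $x$
can be recovered exactly when the $f_k$ have the \emph{complement property}:
however they are split in two parts, one part spans $H$. In \cite{Bal12}
Balan proved that, over either field, this property is equivalent to an
inequality
\begin{equation}\label{eq:main}
\sum_{k=1}^m |\ip{x}{f_k}|^2\,|\ip{y}{f_k}|^2\ \geq\ a_0\norm{x}^2\norm{y}^2
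\qquad (x,y\in H)
\end{equation}
with $a_0>0$. We take this result, Theorem 2.4 there, as the main theorem of
\cite{Bal12}. The later sections of that paper apply it to a least-squares
algorithm and to Cramer-Rao bounds.

Subsequent work has clarified the role of \eqref{eq:main} in stability.
Bandeira, Cahill, Mixon and Nelson \cite{BCMN14} introduced a numerical form
of the complement property. Balan and Wang \cite{BW15} related $a_0$ to the
lower Lipschitz bound of the squared magnitudes in the real case, and Peng,
Han and Huang \cite{PHH25} treated $\ell^p$ norms and complex signals.

The proof in \cite{Bal12} is short, and it is the simplest one we know in
the literature. It has two stages: a study of the vanishing coefficients
shows that the sum in \eqref{eq:main} is positive, and a compactness argument
makes the positivity uniform. Here we show that the second stage can be
dropped. If one looks at the \emph{small} coefficients instead of the
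vanishing ones, the first stage gives \eqref{eq:main} directly.

Section \ref{sec2} states the theorem and reviews the earlier arguments.
Section \ref{sec3} gives the new proof, all of which is in subsection
\ref{sec3.1}. Section \ref{sec4} discusses the constant it produces, and
section \ref{sec5} concludes.

\section{Background}\label{sec2}

Throughout, $H$ is $\R^n$ or $\C^n$ with $n\geq 1$, the scalar product is
linear in its first argument, and $\fc=\{f_1,\dots,f_m\}\subset H$. We write
$x\sim y$ when $y=zx$ for a scalar $z$ of modulus one, and we set
\[
\varphi(x)=\big(|\ip{x}{f_k}|^2\big)_{1\leq k\leq m},\qquad
R(x)=\sum_{k=1}^m|\ip{x}{f_k}|^2\,\ip{\cdot}{f_k}f_k .
\]
Injectivity of $\varphi$ always means injectivity on $H/\!\sim$.

If $\bc$ is a basis of $H$, the linear map $x\mapsto(\ip{x}{f})_{f\in\bc}$ is
invertible. The columns $\tilde f$ of its inverse form the \emph{dual basis}
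of $\bc$. They are nonzero, and
\begin{equation}\label{eq:dual}
x=\sum_{f\in\bc}\ip{x}{f}\,\tilde f\qquad (x\in H).
\end{equation}
We put $\kappa(\bc)=\sum_{f\in\bc}\norm{\tilde f}$.

\subsection{Existing Results}

The statement to be proved is the following.

\begin{thm}[\cite{Bal12}, Th.~2.4 and Rem.~2.5]\label{th:main}
In both the real and the complex case, these four properties of $\fc$ are
equivalent:
\begin{enumerate}
\item Whenever $\fc$ is the disjoint union of $\fc_1$ and $\fc_2$, at least
one of $\fc_1,\fc_2$ spans $H$;
\item The sum in \eqref{eq:main} is positive for all nonzero $x,y\in H$;
\item For some $a_0>0$, inequality \eqref{eq:main} holds for all $x,y\in H$;
\item For some $a_0>0$, the inequality of quadratic forms
$R(x)\geq a_0\norm{x}^2I$ holds for all $x\in H$.
\end{enumerate}
The same constants $a_0$ are admissible in {\rm(3)} and in {\rm(4)}.
\end{thm}

\begin{remark}
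We have corrected two misprints of \cite{Bal12}. There (2) has $n\neq0$ for
$x\neq 0$, and (4) lacks the factor $\norm{x}^2$, without which it fails at
$x=0$. The form above is the one used in sections 3 and 4 of \cite{Bal12};
see also \cite[Th.~2.1(5)]{BW15}.
\end{remark}

\subsection{Existing Proofs}\label{sec2.2}

The substance of the theorem is the implication $(1)\Rightarrow(3)$.
In \cite{Bal12} it passes through (2). First $\fc$ is split according to
whether $\ip{x}{f_k}$ vanishes, which gives (2); this argument also appears
in \cite[Prop.~5.4]{BCPW15}. Then the extreme value theorem is applied on the
product of two unit spheres. Finally the bound is extended to nonzero vectors
by homogeneity, and the zero vectors are treated separately.

Another route can be extracted from the Lipschitz estimates in
\cite[Th.~18]{BCMN14} and \cite[Th.~4.3]{BW15}. One normalizes $x$ and $y$
and splits $\fc$ according to which of the two coefficients is smaller. The
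least singular values of the two parts then bound
$\sum_k\min(|\ip{x}{f_k}|^2,|\ip{y}{f_k}|^2)$ from below. Minimizing over all
splittings and applying the Cauchy-Schwarz inequality leads to
\eqref{eq:main}.

The closest precedent for our argument is a step in the proof of
\cite[Th.~4.2(B)]{BW15}, a result on robustness to small errors. Balan and
Wang observe there, using singular values, that a subset of $\fc$ on which a
vector has sufficiently small coefficients cannot span $H$. We use an
elementary form of this observation. What we add is that, applied to both
$x$ and $y$, it proves $(1)\Rightarrow(3)$ in one step.

\section{Our Approach: Thresholding the Coefficients}\label{sec3}

\subsection{Proof of Theorem \ref{th:main}}\label{sec3.1}\mbox{}

$(1)\Rightarrow(3)$. By (1), $\fc$ contains a basis. Let $c>0$ be the least
of the finitely many numbers $1/\kappa(\bc)$, where $\bc\subset\fc$ is a
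basis. For every $x\in H$ the set
\[
\fc_x=\{f\in\fc\ :\ |\ip{x}{f}|<c\norm{x}\}
\]
fails to span $H$, since for a basis $\bc\subset\fc_x$ formula
\eqref{eq:dual} would give
\[
\norm{x}\leq\sum_{f\in\bc}|\ip{x}{f}|\,\norm{\tilde f}
<c\,\kappa(\bc)\norm{x}\leq\norm{x}.
\]
Now let $x,y\in H$. By (1) the set $\fc\setminus\fc_x$ spans $H$, so it is
not contained in $\fc_y$. Thus some $f_k$ satisfies
\begin{equation}\label{eq:one}
|\ip{x}{f_k}|\geq c\norm{x}\quad\text{and}\quad|\ip{y}{f_k}|\geq c\norm{y},
\end{equation}
and its term alone gives \eqref{eq:main} with $a_0=c^4$.

$(3)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(1)$. If neither $\fc_1$ nor $\fc_2$ spans $H$, take nonzero
$x\perp\fc_1$ and $y\perp\fc_2$. Then every term of the sum vanishes.

$(3)\Leftrightarrow(4)$, with the same $a_0$, because the sum equals
$\ip{R(x)y}{y}$. \hfill$\Box$

\begin{remark}
The last three steps are routine and are essentially those of \cite{Bal12}.
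The first replaces both stages of the original argument. It uses no
continuity, compactness, singular values or normalization, and the zero
vector is not a special case, since $\fc_0$ is empty. Nor is compactness
concealed in the constant, which comes from inverting finitely many matrices.
Indeed the proof is valid word for word in $\mathbb{Q}^n$, where the extreme
value theorem is not available.
\end{remark}

\subsection{Injectivity}

For completeness we derive the consequence for $\varphi$ drawn in
\cite{Bal12}. This deduction is not new. It goes back to \cite{BCE06}; for
the complex case see \cite{BCNT15} and \cite[\S3.2]{CT20}.

\begin{cor}[\cite{Bal12}, Cor.~2.6]
If $\varphi$ is injective, then $\fc$ has the properties in Theorem
\ref{th:main}. In the real case the converse is also true.
\end{cor}

\begin{proof}
We compare injectivity with property (2), using
\begin{equation}\label{eq:pol}
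|\ip{x+y}{f_k}|^2-|\ip{x-y}{f_k}|^2
=4\,\mathrm{Re}\big(\ip{x}{f_k}\overline{\ip{y}{f_k}}\big).
\end{equation}
Suppose $\varphi$ is injective and the sum in \eqref{eq:main} vanishes for
some nonzero $x,y$. By \eqref{eq:pol}, $x+y=z(x-y)$ for a scalar $z$, that
is, $(1+z)y=(z-1)x$. Since $x,y\neq0$ we have $z\neq\pm1$, so $y$ is a
nonzero multiple of $x$. The vanishing of the sum now says
$\varphi(x)=0=\varphi(0)$, a contradiction.

Conversely, let $H=\R^n$, assume (2), and let $\varphi(u)=\varphi(v)$. Put
$x=(u+v)/2$ and $y=(u-v)/2$. By \eqref{eq:pol} every term of the sum
vanishes. Hence $x=0$ or $y=0$, which means $u\sim v$.
\end{proof}

\section{Explicit Bounds}\label{sec4}

Nothing in this section is needed for Theorem \ref{th:main}. We assume that
$\fc$ has the complement property, and keep $c=\min_{\bc}1/\kappa(\bc)$.

\subsection{Stability and the Cramer-Rao Bound}

Let $H=\R^n$. Statement \eqref{eq:one} says that two coefficient sequences
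are never almost disjoint, a condition whose link with stability is developed
in \cite{FOPT24}. To use it, take $x=u-v$ and $y=u+v$, and note that
$\ip{x}{f_k}\ip{y}{f_k}$ is the $k$-th entry of $\varphi(u)-\varphi(v)$.
Next, suppose $\varphi(x)$ is observed in additive white Gaussian noise of
variance $\sigma^2$. By \cite[Th.~4.1]{Bal12} the Fisher information matrix
is $\I(x)=4\sigma^{-2}R(x)$, and (4) applies with $a_0=c^4$. These two
observations give explicit versions of estimates in \cite[\S3, \S4]{BW15}.

\begin{cor}
For all $u,v\in\R^n$ and all nonzero $x\in\R^n$,
\[
\norm{\varphi(u)-\varphi(v)}_\infty\geq c^2\norm{u-v}\,\norm{u+v},
\qquad
\I(x)^{-1}\leq\frac{\sigma^2}{4c^4\norm{x}^2}\,I .
\]
\end{cor}

\subsection{Size of the Constant}

For a particular frame, $c^4$ may be far below the best constant in
\eqref{eq:main}, since one badly conditioned basis in $\fc$ makes $c$ small.
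As a bound for all frames, however, it cannot be multiplied by any fixed
factor larger than one. To see this let $e_1,e_2$ be the standard basis in
dimension two, and take
\[
\fc=\{e_1,\ e_2,\ \varepsilon(e_1+e_2)\},\qquad 0<\varepsilon\leq1 .
\]
Any two of these vectors form a basis, so (1) holds. The dual basis of
$\{e_1,\varepsilon(e_1+e_2)\}$ is $\{e_1-e_2,\ e_2/\varepsilon\}$. By
symmetry, the values of $\kappa$ are $2$ and $\sqrt2+1/\varepsilon$, so
$c=\varepsilon/(1+\sqrt2\,\varepsilon)$. At $x=e_1$, $y=e_2$ the sum in
\eqref{eq:main} equals $\varepsilon^4$. The best constant therefore lies
between $c^4$ and $(1+\sqrt2\,\varepsilon)^4c^4$, and the ratio of these two
numbers tends to one as $\varepsilon\to0$.

\section{Conclusions}\label{sec5}

Balan's theorem has been proved in full, over both fields, from one
observation: the frame vectors on which a signal has small coefficients do
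not span, and under the complement property two such sets cannot cover the
frame. This removes the compactness stage of the original proof. It also
strengthens the conclusion, since \eqref{eq:main} is obtained from a single
term and with an explicit constant.

\end{document}
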